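# When Does Deterministic Gibbs Sampling Converge? An Answer through Flow–Field Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic Gibbs sampling moves each coordinate at a rate inversely proportional to its full conditional density. Chaotic Boltzmann machines are the binary case. The dynamics preserves the target, but outside elementary cases its convergence has rested on simulations. **Do the time averages of this sampler converge to the target?** We answer by reading the sampler as a forward-only divergence-free field, with one coordinate acting as time. In every dimension $d\ge3$, and for every choice of coordinate speeds, the sampler is non-ergodic on a nonempty open set of smooth targets. It also fails on an open set of three-spin Boltzmann machines. Conversely, for every smooth positive target on the torus, suitably separated speeds make the sampler smoothly conjugate to a linear flow. It then converges from every initial point with error $O(1/T)$. For finite state spaces we give one speed schedule that is consistent for all positive targets.

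## 1 Introduction

Gibbs sampling can be run without random numbers. Suzuki et al. [1] replaced the stochastic units of a Boltzmann machine by clocks whose rates depend on the conditional probabilities. The construction was later applied to other spin models [2] and to quantum states [4]. Neklyudov, Bondesan and Welling [3] derived a general version as an ODE, and reported better sample efficiency than independent sampling. These samplers leave the target invariant. To compute expectations from one trajectory, they must also be ergodic.

In generative modeling, Shlenskii et al. [6] recently identified probability flows with divergence-free fields that have one positive component. That component is a density, its coordinate is the time, and the flux through all time slices is the same. The probability current of the Gibbs ODE is such a field in each of its coordinates.

We use this observation to address the question: *for which targets and speeds is deterministic Gibbs sampling correct?* We make **three contributions**.

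- **A flow representation.** The sampler in dimension $d$ is a periodic measure-preserving flow in dimension $d-1$. For $d\ge3$, every composition of shears occurs in this way, whatever the speeds (§3).
- **Failure of ergodicity.** For $d\ge3$, no choice of speeds works for all smooth targets, or even for generic ones. Explicit failures include the XY model and chaotic Boltzmann machines on odd cycles (§4).
- **Convergence for every smooth target.** Separated Diophantine speeds give error $O(1/T)$ from every initial point, with no weak-dependence assumption (§5).

The second result shows that the ergodicity assumption behind these samplers is false in general. The third is, to our knowledge, their first convergence theorem for dependent coordinates beyond dimension two.

## 2 Preliminaries: is invariance enough?

We recall the sampler (§2.1), what is known about it (§2.2), and the duality that we use (§2.3).

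### 2.1 Deterministic Gibbs sampling

**Intuition.** Put one coordinate on a circle and move it so that its conditional distribution function increases at a constant rate. Stopping at a uniformly random phase performs a Gibbs update. The deterministic sampler runs all these motions at once.

**Definition (Gibbs ODE).** Let $p$ be a positive probability density on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. Write $x_{-i}$ for $x$ without its $i$-th coordinate, and put $p_{-i}(x_{-i})=\int p\,dx_i$. For *speeds* $c\in(0,\infty)^d$, the sampler is

$$\dot x_i=v_i(x):=\frac{c_i}{p(x_i\mid x_{-i})}=\frac{c_i\,p_{-i}(x_{-i})}{p(x)}.\tag{1}$$

It estimates $\int\varphi\,p\,dx$ by $T^{-1}\int_0^T\varphi(x(t))\,dt$.

**Instantiation I (smooth targets).** A *smooth target* is a positive $C^\infty$ density on $\mathbb T^d$. Neighborhoods of smooth targets refer to the $C^\infty$ topology.

**Instantiation II (discrete targets).** Let $P>0$ be a distribution on $\prod_i\{0,\dots,n_i-1\}$. Set $s_i=\lfloor n_ix_i\rfloor$ and $p(x)\propto P(s)$. Then $s_i$ advances cyclically whenever the integral of $1/P(s_i\mid s_{-i})$ since its last change reaches $1/c_i$. For an Ising model with equal speeds, this is the chaotic Boltzmann machine [1].

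**Definition (trap).** The sampler *has a trap* if there are nonempty open sets $U,W$ such that no trajectory started in $U$ ever enters $W$. Such a sampler is not ergodic, and it gives wrong limits for a set of initial points of positive probability.

### 2.2 What is known

Invariance of the target is established in [2, 3], where convergence is examined numerically. For a product target, the marginal distribution functions turn (1) into a linear flow. Weyl's theorem then gives ergodicity for rationally independent speeds. Dimension two is also elementary (§3.1).

We know of no earlier result that decides whether rationally independent speeds suffice for $d\ge3$. Herded Gibbs sampling [5] has $O(1/T)$ guarantees for independent and fully connected discrete models. It is a different algorithm, which stores a weight for every configuration of each variable's neighbors.

### 2.3 Forward-only fields

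A divergence-free field $\mathbf E=(\mathbf E_y,E_z)$ is *forward-only* in $z$ if $E_z>0$. The duality of [6] reads $\nabla\cdot\mathbf E=0$ as a continuity equation. Its time is $z$, its velocity is $\mathbf E_y/E_z$, and its density is $E_z$ divided by the conserved flux. Conversely, a flow determines a field through its probability current.

> **Summary.** Applying this correspondence to (1) leads to three questions.
> 1. Which flows come from Gibbs samplers? (§3)
> 2. Can they have traps that survive perturbation? (§4)
> 3. Can the speeds always be chosen to give convergence? (§5)

## 3 The Gibbs sampler as a forward-only field

We treat the two directions of the correspondence in turn. Proofs are deferred to Appendix A.

### 3.1 From Gibbs Fields to Flows

A *coordinate change* is a diffeomorphism $h=\mathrm{id}+u$ of $\mathbb T^d$, with $u:\mathbb T^d\to\mathbb R^d$ smooth. It sends a vector field $X$ to $h_*X=(Dh\,X)\circ h^{-1}$.

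**Proposition 3.1** (Dual flow). *Let $p$ be a smooth target.*

1. *The field $\mathbf E=pv=(c_1p_{-1},\dots,c_dp_{-d})$ is divergence-free and forward-only in every coordinate. Its flux through each slice $\{x_i=\mathrm{const}\}$ is $c_i$.*
2. *The first-return map $R$ of the slice $\{x_d=0\}$ is a diffeomorphism of $\mathbb T^{d-1}$ that preserves $p_{-d}$.*
3. *For every coordinate change $h$,*

$$\int h_*v\;d(h_\#p)=c.\tag{2}$$

**Example (dimension two).** Let $\Phi_1,\Phi_2$ be the marginal distribution functions, lifted to $\mathbb R$. Then $c_2\Phi_1(x_1)-c_1\Phi_2(x_2)$ is conserved, so $R$ is conjugate to the rotation by $c_1/c_2$. The sampler is therefore ergodic exactly when this ratio is irrational.

### 3.2 From Flows to Gibbs Fields

In higher dimensions the return map is far less constrained. A *shear* of $\mathbb R^{d-1}$ is a map $y\mapsto y+f(y_{-i})e_i$ with $f$ smooth.

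**Theorem 3.2** (Realization). *Let $d\ge3$, $c\in(0,\infty)^d$ and $\delta\in(0,1)$. Let $G$ be a finite composition of shears and $B\subset\mathbb R^{d-1}$ a closed ball. There is an integer $M\ge1$ such that, for every sufficiently small $\eta>0$, some smooth target $p$ satisfies*

$$\|p-1\|_\infty<\delta,\qquad R^M(\eta y)=\eta\,G(y)\quad\text{for all }y\in B.$$

*Moreover, $p_{-d}$ is constant on $\eta B$.*

Approximating arbitrary dynamics by rescaled compositions of shears is an idea from Andersén [11] and Turaev [12]. Here the components of the field must in addition be the marginals of a single density, and their fluxes are prescribed.

## 4 Beyond dimension two: traps

The realization theorem lets us place a persistent invariant region inside a Gibbs sampler. Proofs are deferred to Appendix B.

**Theorem 4.1** (Robust non-ergodicity). *Let $d\ge3$, $c\in(0,\infty)^d$ and $\delta\in(0,1)$. There is a smooth target $p$ with $\|p-1\|_\infty<\delta$ such that the sampler has a trap for every $(p',c')$ in a neighborhood of $(p,c)$.*

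For small $\delta$, one sweep of ordinary Gibbs sampling is already close to this target. The obstruction thus belongs to the deterministic dynamics.

The target in Theorem 4.1 is built for the given speeds. The next result shows that one standard model defeats a whole range of speeds.

**Proposition 4.2** (XY model). *Let $\beta>0$ and*

$$p(x)\propto\exp\Big(\beta\sum_{1\le i<j\le3}\cos2\pi(x_i-x_j)\Big).$$

*If $\max_ic_i/\min_ic_i<e^{\beta/2}$, there is a nonempty open set of initial points from which all three cosines stay negative forever. Their expectations under $p$ are positive.*

The same holds in any dimension $d>3$ after adjoining independent coordinates. Traps also occur in the original binary setting.

**Theorem 4.3** (Chaotic Boltzmann machines). *Let $d\ge3$ be odd and $J>0$. On $\{\pm1\}^d$, let $P(s)\propto\exp(-J\sum_{i\in\mathbb Z/d\mathbb Z}s_is_{i+1})$.*

1. *For all $c$ in a neighborhood of $(1,\dots,1)$, there is a nonempty open set of initial points whose trajectories visit only $2d$ of the $2^d$ states.*
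2. *For $d=3$, this remains true under all sufficiently small perturbations of $P$ and $c$. In particular, it holds on an open set of weights, biases and speeds.*

The coupling $J$ may be arbitrarily weak. The visited states then have total probability close to $2d/2^d$.

## 5 Separated speeds restore convergence

We now fix the target and choose the speeds. Proofs are deferred to Appendix C.

**Definition (Diophantine vector).** A vector $\omega\in(0,\infty)^d$ is *Diophantine* if there are $\gamma,\nu>0$ with $|k\cdot\omega|\ge\gamma|k|^{-\nu}$ for all $k\in\mathbb Z^d\setminus\{0\}$. Almost every vector is Diophantine, as is any vector of square roots of distinct primes.

**Definition (admissible levels).** A surjection $\ell:\{1,\dots,d\}\to\{0,\dots,\Lambda\}$ is *admissible* for $p$ if the coordinates of each level are conditionally independent given the coordinates of all higher levels.

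The choice $\ell(i)=i-1$ is admissible for **every** target. Product targets need only one level. Markov random fields on trees need at most $1+\log_2d$ levels, by recursively removing centroids.

**Theorem 5.1** (Convergence for every smooth target). *Let $p$ be a smooth target, $\ell$ admissible and $\omega$ Diophantine. For every sufficiently large integer $q$, the sampler with speeds $c_i=\omega_i\,q^{-\ell(i)}$ has the following properties.*

1. *There is a coordinate change $\Theta$ that sends $p$ to the uniform density and satisfies $\Theta(x(t))=\Theta(x(0))+tc$.*
2. *For every smooth $\varphi$ there is a constant $C$ such that, for all initial points and all $T>0$,*

$$\Big|\frac1T\int_0^T\varphi(x(t))\,dt-\int\varphi\,p\,dx\Big|\le\frac CT.$$

3. *Both conclusions hold, with the same speeds, for all targets in a neighborhood of $p$.*

Two properties of the Gibbs field drive the proof. First, averaging over the fastest coordinates gives the Gibbs ODE of the marginal of the others, so averaging can be repeated. Second, the flux identity (2) fixes the mean velocity at exactly $c$, so the remaining error cannot shift the frequencies into resonance.

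Discrete targets give discontinuous fields, and the theorem does not apply to them. For these we prove a weaker rate. Let $\hat P_T(s)$ be the fraction of $[0,T]$ spent in state $s$.

**Proposition 5.2** (Discrete targets). *For every positive discrete target $P$ there is a constant $C_P$ such that the following hold from every initial point.*

1. *For constant speeds,*

$$\|\hat P_T-P\|_1\le C_P\Big(\max_{j>i}\frac{c_j}{c_i}+\frac1{T\min_ic_i}\Big).$$

2. *For the schedule $c_i(t)=(1+t)^{-(i-1)/d}$, we have $\|\hat P_T-P\|_1\le C_PT^{-1/d}$ for $T\ge1$.*

## 6 Ergodicity Takeaways

> **Takeaway 1 (Dimension).** Rationally independent speeds guarantee ergodicity for all smooth targets exactly when $d\le2$.

A circle diffeomorphism that preserves orientation and a positive density is conjugate to a rotation. Theorem 3.2 shows that this rigidity disappears once the slice has dimension two.

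> **Takeaway 2 (Choice of speeds).** Good speeds exist for every smooth target, but they must depend on the target.

By Proposition 4.2, speeds drawn from any fixed distribution produce a trap for the XY model with probability tending to one as $\beta\to\infty$. For that model, the separation needed in Theorem 5.1 grows at least exponentially in $\beta$.

> **Takeaway 3 (Both behaviors are stable).** For $d\ge3$ and any Diophantine speeds, traps and $O(1/T)$ convergence each occur on a nonempty open set of targets.

This combines Theorem 4.1 with the one-level case of Theorem 5.1.

**Conclusion.** The flow–field correspondence explains both the failure of deterministic Gibbs sampling and its repair. It realizes trapping dynamics as Gibbs fields, and its conserved flux controls the frequencies when the speeds are separated. Our constants are not quantified in $p$ or $d$, so we make no claim of efficiency in high dimension. We also leave two discrete questions open: whether every discrete target admits exactly ergodic constant speeds, and whether traps persist under all weight perturbations for four or more spins.

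## A Additional material for Section 3

### A.1 Proof of Proposition 3.1

**1.** The component $E_i=c_ip_{-i}$ is positive, does not depend on $x_i$, and integrates to $c_i$ over a slice. In particular $\nabla\cdot(pv)=0$, so $p$ is invariant.

**2.** With $x_d$ as time, the trajectories solve $dx_i/dx_d=E_i/E_d$ for $i<d$. The identity $\nabla\cdot\mathbf E=0$ is the continuity equation for this velocity and the density $E_d/c_d=p_{-d}$. Its time-one map is $R$.

**3.** If a smooth field $X$ has an invariant probability measure $\mu$, then $\int Du\,X\,d\mu=0$ for all smooth periodic $u$. Hence

$$\int h_*X\,d(h_\#\mu)=\int(X+Du\,X)\,d\mu=\int X\,d\mu.\tag{3}$$

For the sampler, the right side is $\int\mathbf E\,dx=c$. ∎

### A.2 Proof of Theorem 3.2

*The flow.* Run the shears one after another, each with a smooth time profile of integral one. This makes $G$ the time-one map of a system

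$$dy_i/dt=f_i(y_{-i},t),\qquad 1\le i<d.$$

The $f_i$ vanish near $t=0$ and $t=1$, so we may regard $t$ as a point of $\mathbb T$. Choose $A$ so that all trajectories from $B$ stay in $[-A,A]^{d-1}$ for $0\le t\le1$.

*A closed line.* Put $\delta'=\delta/(d2^d)$. By the prime number theorem, there are $\lambda>0$ and distinct primes $m_1,\dots,m_d$ with $|\lambda m_i/c_i-1|<\delta'$. Near the circle $\{tm:t\in\mathbb T\}$ we use coordinates $x=tm+\eta(y,0)$. Let $\Gamma_i=\{tm_{-i}\}\subset\mathbb T^{d-1}$ be its projection along $e_i$.

For $i<d$, the point $x_{-i}$ depends only on $(t,y_{-i})$. The entries of $m_{-i}$ are coprime and $m_d\ne0$. So for small $\eta$, the map $(t,y_{-i})\mapsto x_{-i}$ embeds $\mathbb T\times(-2A,2A)^{d-2}$ as a tube around $\Gamma_i$.

*Prescribing the field.* Let $\chi$ be a cutoff with values in $[0,1]$, supported in $(-2A,2A)^{d-2}$ and equal to one on $[-A,A]^{d-2}$. For $i<d$ define

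$$\tilde g_i(x_{-i})=\chi(y_{-i})\Big[\frac{\lambda\big(m_i+\eta f_i(y_{-i},t)\big)}{c_i}-1\Big],$$

extended by zero. Define $\tilde g_d(x_{-d})$ as the constant $\lambda m_d/c_d-1$ times a cutoff that equals one within sup-distance $A\eta$ of $\Gamma_d$ and vanishes beyond $2A\eta$. For small $\eta$, each $\tilde g_i$ is bounded by $2\delta'$.

*Making the components marginals.* Choose $z\in\mathbb T^d$ such that $z_S:=\sum_{j\in S}z_je_j\notin\Gamma_i$ for every $i$ and every nonempty $S\subset\{1,\dots,d\}\setminus\{i\}$. Almost every $z$ works. Indeed, since $d\ge3$, the circle $\Gamma_i$ meets each coordinate axis in a finite set, and it is null in every coordinate subtorus of dimension at least two. Put

$$g_i=\sum_{S\not\ni i}(-1)^{|S|}\,\tilde g_i(\cdot-z_S),\qquad p=1+\sum_{i=1}^dg_i(x_{-i}),$$

where the first sum includes $S=\emptyset$.

Each $\Gamma_i$ is a closed subgroup, so the translates $\Gamma_i+z_S$ with $S\ne\emptyset$ have positive distance from it. Hence $g_i=\tilde g_i$ on the tube when $\eta$ is small.

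Pairing $S$ with $S\cup\{j\}$ gives $\int g_i\,dx_j=0$ for each $j\ne i$. Thus $p$ has integral one and $p_{-i}=1+g_i$. Also $\|p-1\|_\infty<d2^{d-1}\cdot2\delta'=\delta$.

*The return map.* Where $\|y\|_\infty\le A$, we have $\mathbf E=\lambda\big(m+\eta(f,0)\big)$, and $p_{-d}$ is constant. The field lines there satisfy $dy/dt=f$. As $t$ runs from $0$ to $1$, the coordinate $x_d$ makes $m_d$ turns. The claim follows with $M=m_d$. ∎

## B Additional material for Section 4

### B.1 Proof of Theorem 4.1

We use the following published result. It is due to Moser [7] for $k=1$, to Cheng and Sun [8] for $k=2$, and to Xia [9] and Herman in general. See [10] for the smooth version.

**Invariant torus theorem.** *Let $k\ge1$, let $\alpha$ be a Diophantine translation vector of $\mathbb T^k$, and put*

$$F_0(\theta,r)=(\theta+a(r),\,r),\qquad a(r)=\alpha+(r,r^2,\dots,r^k).$$

*Let $F:\mathbb T^k\times[-1,1]\to\mathbb T^k\times\mathbb R$ be a volume-preserving embedding sufficiently $C^\infty$-close to $F_0$. If every smooth graph $\{r=\psi(\theta)\}$ in its domain meets its image, then $F$ has an invariant smooth graph.*

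*A model map.* Put $k=d-2$, and embed $\mathbb T^k$ as a hypersurface of $\mathbb R^{d-1}$. In a tubular neighborhood, replace the normal coordinate by a multiple of the integral of the Jacobian along the normal. This gives a collar $\mathbb T^k\times[-2,2]$ with constant Jacobian, with $r$ increasing outward.

Let $\chi(r)$ equal one on $[-1,1]$ and vanish for $|r|\ge3/2$. The field $Y=\chi(r)\,a(r)\cdot\partial_\theta$ is divergence-free and compactly supported. Its time-one map $G_0$ equals $F_0$ for $|r|\le1$. Let $B_0$ be a closed ball centered at the origin that contains the collar, and put $B=3B_0$.

*Approximation by shears.* Extend $Y$ periodically from a large cube. Its Fourier sums converge in $C^\infty$. They are sums of fields $w\cos(\xi\cdot y+\phi)$ with $w\cdot\xi=0$.

The flow of such a field is $y\mapsto y+tw\cos(\xi\cdot y+\phi)$. This is conjugate to a shear by an element of $SL_{d-1}(\mathbb R)$, and that group is generated by linear shears. The Lie–Trotter product formula converges in $C^\infty$ on compact sets, as one sees by applying it to the variational equations. Hence some finite composition of shears $G$ is as $C^\infty$-close to $G_0$ on $B$ as we wish.

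Apply Theorem 3.2 to $G$, with $\eta$ so small that $2M\eta^{d-1}\mathrm{vol}(B)<1$.

*Perturbation.* Let $(p',c')$ be close to $(p,c)$, with return map $R'$. Then $G'(y)=\eta^{-1}R'^M(\eta y)$ is $C^\infty$-close to $G$ on $B$. By Proposition 3.1 it preserves the density $\rho(y)=p'_{-d}(\eta y)/p_{-d}(0)$, which is close to one on $B$. The map

$$\Psi(y)=\Big(\int_0^{y_1}\rho(s,y_{-1})\,ds,\ y_{-1}\Big)$$

is close to the identity and has Jacobian $\rho$. Therefore $F=\Psi\circ G'\circ\Psi^{-1}$ is a volume-preserving embedding of $B_0$, close to $G_0$.

A graph $\Sigma$ in $\{|r|\le1\}$ bounds a compact region $D\subset B_0$. The regions $D$ and $F(D)$ overlap, because $F$ nearly fixes the points with $r=-3/2$. If their connected boundaries were disjoint, one region would lie in the interior of the other, contradicting volume preservation. So every graph meets its image. The invariant torus theorem now gives a region $D$ with $F(D)=D$.

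The set $\bigcup_{0\le j<M}R'^j(\eta\Psi^{-1}D)$ is compact, is $R'$-invariant and has nonempty interior. Since $p'_{-d}<2$, its $p'_{-d}$-measure is less than one. The trajectories through it fill a compact proper invariant subset of $\mathbb T^d$ with nonempty interior. This gives a trap. ∎

### B.2 Proof of Proposition 4.2

Put $u_1=x_2-x_3$, $u_2=x_3-x_1$ and $u_3=x_1-x_2$, modulo one. Integrating out $x_i$ gives $p_{-i}=F(u_i)$, where

$$F(u)\propto e^{\beta\cos2\pi u}\int_0^1\cosh\big(2\beta\cos(\pi u)\cos(2\pi y)\big)\,dy.$$

The integral is nonincreasing in $u\in[0,\frac12]$. Hence $F$ is strictly decreasing there, and

$$F(\tfrac14)\ge e^{\beta/2}F(\tfrac13),\qquad F(\tfrac13)\ge e^{\beta/2}F(\tfrac12).\tag{4}$$

Each $u_i$ has the even density $F$, so

$$\mathbb E_p\cos2\pi u_i=2\int_0^{1/4}\big(F(u)-F(\tfrac12-u)\big)\cos(2\pi u)\,du>0.$$

*A local first integral.* On the triangle $\Delta=\{u\in(\frac14,\frac12)^3:\sum_iu_i=1\}$ define

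$$H(u)=\sum_ic_i\int_0^{u_i}F.$$

This function is strictly concave. Since $E_i=c_iF(u_i)$, along the sampler we have

$$p\,\dot H=E_1(E_2-E_3)+E_2(E_3-E_1)+E_3(E_1-E_2)=0.$$

*A maximum.* Let $\lambda$ range from $F(\frac13)\min_ic_i$ to $F(\frac13)\max_ic_i$. By (4) and the hypothesis on $c$, the equation $c_iF(u_i)=\lambda$ has a unique solution $u_i(\lambda)\in(\frac14,\frac12)$, continuous in $\lambda$. At the lower endpoint all $u_i\ge\frac13$, and at the upper endpoint all $u_i\le\frac13$. Thus some $\lambda$ gives a point $u^*\in\Delta$.

This point is critical for $H$ on $\Delta$, so it is the strict maximum. For small $\varepsilon>0$, the set $\{H\ge H(u^*)-\varepsilon\}$ is a compact neighborhood of $u^*$ inside $\Delta$. No trajectory can leave it, and all three cosines are negative on it. ∎

### B.3 Proof of Theorem 4.3

Spin indices are taken modulo $d$. Since $d$ is odd, there is a state $\sigma_0$ whose only pair of equal neighbors is $(0,1)$. Obtain $\sigma_{k+1}$ from $\sigma_k$ by flipping spin $k+1$. Then $(k,k+1)$ is the only equal pair of $\sigma_k$, and $(\sigma_k)_{k\in\mathbb Z}$ has period $2d$.

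*Trajectories with this itinerary.* Let $t_k$ be the time spent in $\sigma_k$, and let $a_{k,j}$ be the value of $1/P(s_k\mid s_{-k})$ at $\sigma_{k+j}$. Spin $k$ flips when $\sigma_k$ begins, and next when $\sigma_{k+d-1}$ ends. The sampler's rule is therefore

$$\sum_{j=0}^{d-1}a_{k,j}\,t_{k+j}=\frac1{c_k}\qquad(k\in\mathbb Z).\tag{5}$$

Conversely, any solution of (5) with $\inf_kt_k>0$ defines a trajectory, because each clock increases strictly and reaches its threshold exactly at the prescribed flip.

The solutions of (5) are parametrized by $(t_1,\dots,t_{d-1})$. When $\sigma_d$ begins, the clock of spin $j\in\{1,\dots,d-1\}$ is a linear function of $t_j,\dots,t_{d-1}$, with a positive coefficient on $t_j$. This triangular map is invertible. So an open set of such solutions gives an open subset of a cell face, and flowing it briefly gives an open set of initial points.

It thus suffices to find a positive periodic solution of (5), and to show that all homogeneous solutions are bounded.

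**1.** A spin in the equal pair has conditional probability $\frac12$. Every other spin has conditional probability $1/b$, where $b=1+e^{-4J}\in(1,2)$. So (5) has constant coefficients, with characteristic polynomial

$$Q(z)=2+b(z+\dots+z^{d-2})+2z^{d-1}.$$

With $r=1-b/2\in(0,\frac12)$,

$$(z-1)Q(z)=2\big[z^{d-1}(z-r)-(1-rz)\big].\tag{6}$$

The function $z^{d-1}(z-r)/(1-rz)$ maps the unit circle to itself with degree $d$. It therefore takes the value one at $d$ distinct points of the circle, and these are all the roots of (6). Hence the roots of $Q$ are simple and of modulus one, so all homogeneous solutions are bounded.

If $\zeta^d=1$ and $\zeta\ne1$, then (6) equals $2r(\zeta-\zeta^{-1})$ at $\zeta$. This is nonzero because $d$ is odd. Also $Q(1)>0$. So the circulant system for $d$-periodic solutions of (5) is invertible. At $c=(1,\dots,1)$ its solution is the positive constant $1/Q(1)$, and it stays positive for nearby $c$.

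**2.** Let $d=3$, let $P>0$ be arbitrary, and write $P_k=P(\sigma_k)$. The affine step $(t_k,t_{k+1})\mapsto(t_{k+1},t_{k+2})$ has determinant

$$\frac{a_{k,0}}{a_{k,2}}=\frac{(P_{k-1}+P_k)/P_k}{(P_{k+2}+P_{k+3})/P_{k+2}}.$$

The product over six steps equals one.

For the unperturbed model, the roots of $Q$ are $e^{\pm i\phi}$ with $\cos\phi=-b/4$. Thus $6\phi\in(3\pi,4\pi)$, and the six-step matrix has trace $2\cos6\phi\in(-2,2)$.

For nearby $(P,c)$, the determinant is still one and the trace is still in $(-2,2)$. All integer powers of the matrix are therefore bounded. The six-step affine map has a unique fixed point, which depends continuously on $(P,c)$. It gives a positive periodic solution of (5). ∎

## C Additional material for Section 5

### C.1 A linearization lemma

The next lemma is the classical Newton scheme of Arnold and Moser [13]. Using the rotation vector to remove the frequency correction goes back to Herman; see [14]. We include a proof because we need the dependence on $\gamma$. Write $\|\cdot\|_r$ for the $C^r$ norm.

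**Lemma C.1.** *Given $d$ and $\nu$, there are an integer $L$ and $\delta_0>0$ with the following property. Suppose that $|k\cdot c|\ge\gamma|k|^{-\nu}$ for all $k\in\mathbb Z^d\setminus\{0\}$, and that $f$ is smooth with $\|f\|_L\le\delta_0\gamma$. If $c+f$ has an invariant probability measure $\mu$ with $\int f\,d\mu=0$, then some coordinate change sends $c+f$ to $c$.*

*Proof.* Rescale time so that $\gamma=1$. No constant below depends on $|c|$.

We use the standard interpolation, product and composition inequalities [16, Appendix A]. For $r\ge1$ and $h=\mathrm{id}+u$ with $\|u\|_1\le\frac12$, they give

$$\|g\circ h^{\pm1}\|_r\le C_r\big(\|g\|_r+\|g\|_1\|u\|_r\big)\le C'_r\big(\|g\|_r+\|g\|_0\|u\|_{r+1}\big).\tag{7}$$

Fix an integer $\sigma\ge\nu+d+1$ and put $L=12\sigma$.

*One step.* Suppose that $\|f\|_0\le N^{-4\sigma}$ with $N$ large. Split $f=\hat f(0)+f_\le+f_>$ into its mean, its Fourier modes with $0<|k|\le N$, and the rest. Let $u$ be the mean-zero solution of $Du\,c=-f_\le$. Summing Fourier coefficients gives

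$$\|u\|_{r+1}+\|f_>\|_r\le C_rN^\sigma\|f\|_r,\qquad\|f_>\|_0\le CN^{\sigma-L}\|f\|_L.$$

In particular $\|u\|_1\le CN^{-3\sigma}\le\frac12$. For $h=\mathrm{id}+u$ we get $h_*(c+f)=c+f^+$, where

$$f^+=\hat f(0)+g\circ h^{-1},\qquad g=f_>+Du\,f.$$

By (3), $\int f^+d(h_\#\mu)=0$, so $|\hat f(0)|\le\|g\|_0$. The product inequality gives $\|g\|_r\le C_rN^\sigma\|f\|_r$, and in particular $\|g\|_0\le1$. With (7), we obtain

$$\|f^+\|_0\le C\big(N^\sigma\|f\|_0^2+N^{\sigma-L}\|f\|_L\big),\qquad\|f^+\|_r\le C_rN^\sigma\|f\|_r.\tag{8}$$

*Iteration.* Take $N_0$ large, $N_{n+1}=N_n^{3/2}$ and $\delta_0=N_0^{-4\sigma}$. We claim that the successive errors satisfy

$$\|f_n\|_0\le N_n^{-4\sigma},\qquad\|f_n\|_L\le N_n^{4\sigma}.$$

This holds for $n=0$. If it holds for $n$, then (8) bounds the next two norms by $CN_n^{-7\sigma}\le N_{n+1}^{-4\sigma}$ and $CN_n^{5\sigma}\le N_{n+1}^{4\sigma}$.

For every fixed $r$, the second inequality in (8) also gives $\|f_n\|_r=O(N_n^{4\sigma})$. By interpolation,

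$$\|f_n\|_r\le C_r\|f_n\|_0^{3/4}\|f_n\|_{4r}^{1/4}=O(N_n^{-2\sigma}).$$

Hence $\sum_n\|u_n\|_{r+1}<\infty$ for every $r$. Moreover, $\sum_n\|u_n\|_1$ is small when $N_0$ is large. By the first inequality in (7), the maps $h_n\circ\dots\circ h_0$ converge in $C^\infty$ to a map that is $C^1$-close to the identity. This limit is the required coordinate change. ∎

### C.2 Proof of Theorem 5.1

We average to high order and then apply Lemma C.1. This strategy is familiar from Hamiltonian systems with several time scales [15].

Put $\varepsilon=1/q$, and order the coordinates so that $\ell$ is nondecreasing. Applying the Diophantine condition for $\omega$ to the integer vector $(k_iq^{\Lambda-\ell(i)})_i$ gives

$$|k\cdot c|\ge\gamma\,\varepsilon^{\Lambda(\nu+1)}|k|^{-\nu}.\tag{9}$$

In Steps 1 and 2 we treat $\varepsilon\ge0$ as a small real parameter. There, $O(\varepsilon^m)$ means $\varepsilon^m$ times a function smooth in $(\theta,\varepsilon)$.

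Call a family of fields $X$ *graded* if $X_i=\varepsilon^{\ell(i)}a_i(\theta,\varepsilon)$, where $a_i$ is smooth and the average of $a_i(\cdot,0)$ over the coordinates of level below $\ell(i)$ is the constant $\omega_i$. At level zero this means $a_i(\cdot,0)=\omega_i$.

**Step 1. The sampler is graded in suitable coordinates.** Write $x^{>l}$ and $x^{\ge l}$ for the coordinates of level above $l$ and at least $l$. Use the Rosenblatt transform [17]

$$\theta_i=\int_0^{x_i}p\big(y\mid x^{>\ell(i)}\big)\,dy,$$

where the integrand is the conditional density of coordinate $i$. This triangular map is a coordinate change. By admissibility, it sends $p$ to the uniform density.

Let $l=\ell(i)$. Since $\theta_i$ depends only on $x_i$ and $x^{>l}$,

$$\dot\theta_i=\varepsilon^l\,\omega_i\,\frac{p(x_i\mid x^{>l})}{p(x_i\mid x_{-i})}+O(\varepsilon^{l+1}).$$

Averaging over the $\theta$-coordinates of level below $l$ is conditional expectation given $x^{\ge l}$. Let $z$ denote $x^{\ge l}$ with $x_i$ removed. Then

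$$\mathbb E_p\Big[\frac{p_{-i}}p\,\Big|\,x^{\ge l}\Big]=\frac{p(z)}{p(x_i,z)}=\frac1{p(x_i\mid x^{>l})},$$

where the last equality uses admissibility. So the field is graded.

**Step 2. Triangular form.** We claim that for every graded $X$ and every $K\ge1$, there are coordinate changes, smooth in $\varepsilon$, after which

$$X_i=b_i(\theta_{i+1},\dots,\theta_d,\varepsilon)+O(\varepsilon^K)\tag{10}$$

with smooth $b_i$.

Let a bar denote the average over the level-zero coordinates. The field $X^0=X|_{\varepsilon=0}$ is constant. Its entries are $\omega_i$ at level zero and $0$ elsewhere. Hence $X-\bar X=O(\varepsilon^m)$ holds with $m=1$.

Suppose it holds for some $m\ge1$. The level-zero part of $\omega$ is Diophantine, so Fourier series give a unique smooth solution of

$$Dw\,X^0=\bar X-X,\qquad\bar w=0.$$

It satisfies $w=O(\varepsilon^m)$, and $w_i=\varepsilon^{\ell(i)}\tilde w_i$ with $\tilde w_i$ smooth. For small $\varepsilon$, the map $h=\mathrm{id}+w$ is a coordinate change, and

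$$h_*X=\big[\bar X+Dw\,(X-X^0)\big]\circ h^{-1}=\bar X+O(\varepsilon^{m+1}).$$

The last equality uses $X-X^0=O(\varepsilon)$ and $D\bar X=O(\varepsilon)$. So the new field differs from its own average by $O(\varepsilon^{m+1})$.

Its $i$-th component is $\varepsilon^{\ell(i)}$ times $[\bar a_i+\nabla\tilde w_i\cdot(X-X^0)]\circ h^{-1}$. At $\varepsilon=0$ this factor equals $\bar a_i(\cdot,0)$, so the new field is again graded.

After finitely many repetitions, $X=\bar X+O(\varepsilon^K)$. If there is only one level, then $\bar X$ is constant and (10) follows. Otherwise, the components of $\bar X$ of positive level form $\varepsilon X'$, where $X'$ is graded for $\ell-1$ on the torus of those coordinates. Apply the claim to $X'$, by induction on the number of levels, and leave the level-zero coordinates unchanged. The level-zero components of $\bar X$ still depend only on higher levels. This proves (10).

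**Step 3. Constant form.** Return to $\varepsilon=1/q$. Call a family of functions *moderate* if, for each $r$, its $C^r$ norm is at most $C_{K,r}\,\varepsilon^{-m_r}$, with $m_r$ **independent of $K$**.

The smooth families from Step 2 are moderate, with $m_r=0$. The class is closed under sums, products, derivatives, and composition with maps $\mathrm{id}+u$ for moderate $u$. By (9), it is also closed under solving $c\cdot\nabla u=g$ for mean-zero $u$ and $g$.

We straighten the components in the order $j=d,d-1,\dots,1$. Suppose that, up to $\varepsilon^K$ times a moderate field,

$$X_i=c_i\quad(i>j),\qquad X_i=b_i(\theta_{i+1},\dots,\theta_d)\quad(i\le j),$$

with moderate $b_i$. Let $\langle b_j\rangle$ be the Lebesgue mean of $b_j$. Solve

$$c\cdot\nabla u=\langle b_j\rangle-b_j,\qquad u=u(\theta_{j+1},\dots,\theta_d),$$

and replace $\theta_j$ by $\theta_j+u$. The inverse change subtracts $u$, so all terms remain moderate. The components with $i\ne j$ keep their form.

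The $j$-th component becomes $\langle b_j\rangle+\varepsilon^K\rho$ with $\rho$ moderate. Integrating it against the transformed target and using (2) gives

$$|\langle b_j\rangle-c_j|\le\varepsilon^K\|\rho\|_0.$$

We may therefore replace $\langle b_j\rangle$ by $c_j$ and absorb the difference in the remainder.

After $d$ such steps the field is $c+f$, with $\|f\|_L\le C_K\varepsilon^{K-m}$ and $m$ independent of $K$.

**Step 4. Conclusion.** Choose $K>m+\Lambda(\nu+1)$. By (2), $f$ has mean zero under the transformed target. By (9), Lemma C.1 applies for all large $q$. Composing all the coordinate changes gives $\Theta$ with $\Theta_*v=c$. The only invariant probability measure of this linear flow is the uniform one, which proves item 1.

For item 2, use (9) to solve $c\cdot\nabla w=\varphi\circ\Theta^{-1}-\int\varphi\,p\,dx$ with $w$ smooth. The error of the time average is

$$\frac{w(\Theta(x(T)))-w(\Theta(x(0)))}T,$$

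whose absolute value is at most $2\|w\|_0/T$.

For item 3, let $v'$ be the sampler field of a nearby target. Then $\Theta_*v'$ is $C^L$-close to $c$, and by (2) its mean under the transformed target is exactly $c$. Lemma C.1 applies again. ∎

### C.3 Proof of Proposition 5.2

*A spanning family.* Consider the functions

$$g(s)=\frac{G(s_i,\dots,s_d)}{P(s_i\mid s_{-i})},\qquad\text{where }\sum_{s_i}G=0\text{ and }1\le i\le d.\tag{11}$$

They have mean zero under $P$. We show that they span all mean-zero functions.

Let $\psi$ be orthogonal to all of them in $L^2(P)$. Suppose that $\psi$ depends only on $s_i,\dots,s_d$, which is true for $i=1$. Then, for every $G$ as in (11),

$$0=\sum_sP(s)\psi(s)g(s)=\sum_{s_i,\dots,s_d}P(s_{i+1},\dots,s_d)\,\psi\,G.$$

So $\psi$ does not depend on $s_i$. By induction, $\psi$ is constant, which proves the spanning claim.

Each centered indicator of a state is thus a fixed sum of functions (11). It suffices to bound their time averages. Below, $C$ depends only on $P$.

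*The basic estimate.* Let $g$ be as in (11), and put $y_i=n_ix_i$. Then $\dot y_i=c_i/P(s_i\mid s_{-i})$. The function

$$U=\int_0^{y_i}G(\lfloor z\rfloor,s_{i+1},\dots,s_d)\,dz$$

is periodic in $y_i$ and bounded. Between changes of $s_{i+1},\dots,s_d$, it satisfies $\dot U=c_ig$. Coordinate $j$ changes state at most $1+C\int_0^tc_j$ times before time $t$. Therefore $W(t):=\int_0^tc_i\,g\,dt'$ satisfies

$$|W(t)|\le C\Big(1+\sum_{j>i}\int_0^tc_j\Big).\tag{12}$$

**1.** For constant speeds, divide (12) at $t=T$ by $c_iT$.

**2.** For the stated schedule, (12) gives $|W(t)|\le C(1+t)^{1-i/d}$. Since $1/c_i$ is nondecreasing, integration by parts yields

$$\Big|\int_0^Tg\,dt\Big|=\Big|\int_0^T\frac{dW}{c_i}\Big|\le\frac{2\sup_{t\le T}|W(t)|}{c_i(T)}\le2C(1+T)^{1-1/d}.$$

Dividing by $T$ completes the proof. ∎
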